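\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\LI}{\mathrm{LI}}
\newtheorem{theorem}{Theorem}

\title{Adjusted Homophily and Label Informativeness: \\ Short Proofs by Counting Pairs of Endpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Adjusted homophily} measures how much more often than by chance the edges of a graph join nodes with equal labels. Platonov, Kuznedelev, Babenko, and Prokhorenkova established its basic properties: in particular, it is close to zero in the configuration model and is monotone above an explicit threshold. We give a short proof of their theorem by counting pairs of edge endpoints with different labels. One combinatorial observation replaces their expansion of the variance, and one identity replaces their two derivative computations. The argument also removes their assumption on class balance and shows that their threshold is optimal. Counting pairs in the same way proves their second theorem, on \emph{label informativeness}, under weaker assumptions.
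\end{abstract}

\section{Introduction}

A labeled graph is called \emph{homophilous} when its edges tend to stay inside classes. To compare datasets in this respect, one needs a measure whose values mean the same thing for different numbers and sizes of classes. \citet{platonov} turned this requirement into a list of formal properties. Their main theorem determines which of them hold for \emph{adjusted homophily}, which is Newman's assortativity coefficient~\cite{newman}. Their second theorem shows that \emph{label informativeness} (LI), a normalized mutual information between adjacent labels, is asymptotically zero when edges are placed at random.

Two parts of the main theorem require work. For the constant baseline, the proof in~\cite{platonov} expands a variance over pairs of classes and tracks the error terms, assuming that the classes are not too unbalanced. For monotonicity, it differentiates a quotient with respect to the diagonal and off-diagonal entries of the class adjacency matrix and analyzes two cubic inequalities. We know of no other proof of the whole theorem. The variance is known exactly from work on cross-match tests~\cite{rosenbaum,agarwal}, where the multiclass formula is assembled from covariances between pairs of classes; see Appendix~\ref{app:related}.

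We obtain both parts from the \emph{mixed pairs}, that is, the pairs of edge endpoints with different labels. Every mixed pair meets many other mixed pairs, since no third endpoint can share its label with both members. This bounds the variance without any summation over classes. Counting the mixed pairs created by one new edge gives both directions of monotonicity. The proofs use no outside results beyond Markov's inequality and $\log x \le x-1$.

\section{Adjusted homophily}\label{sec:homophily}

Let $G=(V,E)$ be an undirected graph whose nodes have labels $y_v\in\{1,\dots,C\}$. Its edges have $N=2|E|$ \emph{endpoints}, and each endpoint inherits the label of its node. Let $D_k$ be the number of endpoints with label $k$, i.e., the total degree of class $k$. Put
\[
\bar p(k)=\frac{D_k}{N},\qquad s=\sum_{k}\bar p(k)^2 .
\]
An edge is \emph{homophilous} if its two labels agree and \emph{heterophilous} otherwise. If $h_{edge}$ is the fraction of homophilous edges, adjusted homophily is
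\[
h_{adj}=\frac{h_{edge}-s}{1-s}.
\]
We always assume that at least two of the $D_k$ are positive. This is equivalent to $s<1$, and without it neither $h_{adj}$ nor $\LI$ is defined.

\subsection{Desirable properties}

The following properties are those of~\cite{platonov}.

\paragraph{Maximal and minimal agreement} A measure has maximal agreement if it has a constant upper bound that is attained exactly when all edges are homophilous. It has minimal agreement if it has a constant lower bound that is attained exactly when all edges are heterophilous.

\paragraph{Constant baseline} In the \emph{configuration model}, the labels and degrees are fixed, and the edges form a uniformly random perfect matching of the $N$ endpoints. A measure has asymptotic constant baseline if, in this model, it converges in probability to a universal constant as $|E|\to\infty$.

\paragraph{Empty class tolerance} Adding a label that no node carries must leave the value of the measure unchanged.

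\paragraph{Monotonicity} An empty class tolerant measure is monotone if two conditions hold. A new homophilous edge strictly increases it, unless all edges were homophilous. A new heterophilous edge strictly decreases it, unless all edges were heterophilous.

\subsection{Properties of adjusted homophily}

The next statement contains Theorem~1 of~\cite{platonov}. It is proved in Appendix~\ref{app:homophily}.

\begin{theorem}\label{thm:main}
Adjusted homophily has the following properties.
\begin{enumerate}
\item[(a)] It has maximal agreement and empty class tolerance, but not minimal agreement.
\item[(b)] It has asymptotic constant baseline $0$. More precisely, in the configuration model with $N\ge4$, for all labels and degrees and every $\varepsilon>0$,
\[
\E h_{adj}=-\frac1{N-1},\qquad \Var h_{adj}\le\frac{2}{N-3},\qquad
\P\bigl(|h_{adj}|\ge\varepsilon\bigr)\le\frac{3}{(N-3)\varepsilon^2}.
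\]
\item[(c)] The monotonicity conditions hold whenever an edge is added to a graph with $h_{adj}\ge \frac{s}{1+s}$. This threshold is less than $\frac12$, and below it monotonicity can fail.
\end{enumerate}
\end{theorem}

The formal version of (b) in~\cite{platonov} assumes $1-s\gg1/\sqrt{|E|}$ and concludes that $|h_{adj}|\le\phi$ with probability $1-o(1)$ for some $\phi\to0$. Taking $\varepsilon=|E|^{-1/4}$ in (b) gives this conclusion with no assumption on class balance.

\section{Label informativeness}\label{sec:LI}

Let $c_{kl}$ be the number of endpoints with label $k$ whose edge has label $l$ at its other end. The mutual information of the two labels of a random edge and the entropy of one of them are
\[
I=\sum_{k,l}\frac{c_{kl}}{N}\log\frac{Nc_{kl}}{D_kD_l},\qquad
H=-\sum_k\bar p(k)\log\bar p(k).
\]
Here logarithms are natural, $0\log0=0$, and the sums run over classes of positive total degree. Label informativeness is $\LI=I/H\ge0$. The following bound is proved in Appendix~\ref{app:LI}.

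\begin{theorem}\label{thm:LI}
In the configuration model with $N\ge4$, for every $\varepsilon>0$,
\[
\P(\LI\ge\varepsilon)\le\frac{4C^2}{(N-3)H\varepsilon}.
\]
\end{theorem}

This contains Theorem~2 of~\cite{platonov}, including its quantitative form. There, $H$ is bounded away from zero, $\gamma:=C/\bigl(\sqrt{|E|}\min_k\bar p(k)\bigr)$ tends to zero, and the claim is that $\LI=O(\varepsilon)$ with probability $1-o(1)$ whenever $\gamma\ll\varepsilon\ll1$. Since $C^2/|E|\le\gamma^2$, our bound is then $O(\gamma^2/\varepsilon)=o(1)$. More generally, $\LI\to0$ in probability as soon as $C^2\ll|E|H$, however small the smallest class is.

\section{Conclusion}

Both theorems of~\cite{platonov} follow from counting pairs of endpoints. The count also shows that the random fluctuations of adjusted homophily are $O(1/\sqrt{|E|})$, uniformly over the degrees, the number of classes, and their sizes. Its baseline is therefore valid even for extremely unbalanced labels.

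\paragraph{Limitations} As in~\cite{platonov}, the probabilistic statements concern the configuration model with loops and multiple edges allowed. We do not condition on the graph being simple. The constant in Theorem~\ref{thm:LI} is not optimized.

\appendix

\section{Configuration model}\label{app:model}

Edges are counted with multiplicity, and a loop is a homophilous edge with two endpoints. We need two facts about a uniform perfect matching of $N\ge4$ endpoints. By symmetry, a given pair of endpoints is an edge with probability $\frac1{N-1}$. Conditionally on this event, the other $N-2$ endpoints are matched uniformly. Hence two distinct pairs are both edges with probability $\frac1{(N-1)(N-3)}$ if they are disjoint, and with probability $0$ if they meet.

\section{Analysis of adjusted homophily}\label{app:homophily}

\subsection{Proof of Theorem~\ref{thm:main}}

Call an unordered pair of endpoints \emph{mixed} if their labels differ, whether or not they form an edge. There are $Y=\frac12\bigl(N^2-\sum_kD_k^2\bigr)$ mixed pairs. Let $X$ be the number of those that are edges, i.e., the number of heterophilous edges. Since $1-h_{edge}=2X/N$, we have
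\begin{equation}\label{eq:ratio}
h_{adj}=1-\frac XB,\qquad\text{where}\quad B=\frac YN=\frac{N(1-s)}2>0 .
\end{equation}

By~\eqref{eq:ratio}, $h_{adj}\le1$, with equality exactly when $X=0$. An empty class changes none of $N,X,Y$. A single edge with two distinct labels has $h_{adj}=-1$, while a triangle with three distinct labels has $h_{adj}=-\frac12$, so minimal agreement fails. This proves~(a).

\paragraph{Constant baseline}
In the configuration model, $Y$ and $B$ are fixed, and $\mu:=\E X=Y/(N-1)$. Thus $B=\mu(1-1/N)$ and $\E h_{adj}=-1/(N-1)$.

Fix a mixed pair $\{a,b\}$. Each of the other $N-2$ endpoints forms a mixed pair with $a$ or with $b$. So at least $N-1$ mixed pairs, counting $\{a,b\}$ itself, meet $\{a,b\}$. As $X(X-1)$ counts ordered choices of two disjoint mixed pairs that are both edges,
\begin{equation}\label{eq:second}
\E[X(X-1)]\le\frac{Y\bigl(Y-(N-1)\bigr)}{(N-1)(N-3)}=\frac{N-1}{N-3}\,\mu(\mu-1).
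\end{equation}
Since $\mu\le|E|=N/2$, we also have $\mu(\mu-1)\le\mu^2(1-2/N)\le B^2$. Therefore
\[
\Var h_{adj}=\frac{\E[X(X-1)]-\mu(\mu-1)}{B^2}\le\frac{2}{N-3}\cdot\frac{\mu(\mu-1)}{B^2}\le\frac2{N-3}.
\]
Adding the squared mean gives $\E h_{adj}^2\le3/(N-3)$, and Markov's inequality for $h_{adj}^2$ completes~(b).

\paragraph{Monotonicity}
Add an edge with labels $k$ and $l$, and mark the new quantities by primes. Let $\delta=1$ if $k\ne l$ and $\delta=0$ otherwise, so that $X'=X+\delta$. The two new endpoints form $N-D_k$ and $N-D_l$ mixed pairs with old endpoints, and $\delta$ with each other. Since $2B=N(1-s)$,
\begin{equation}\label{eq:step}
(N+2)(B'-B)=Y'-Y-2B=N\bigl(1+s-\bar p(k)-\bar p(l)\bigr)+\delta .
\end{equation}

If $k=l$, the right-hand side is at least $N(1-\bar p(k))^2>0$, because $s\ge\bar p(k)^2$. So $B$ grows while $X$ stays the same, and $h_{adj}$ strictly increases unless $X=0$.

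If $k\ne l$, then~\eqref{eq:step} gives $B'<B+1+s$. The hypothesis $h_{adj}\ge\frac s{1+s}$ says that $(1+s)X\le B$. Hence
\[
\frac{X'}{B'}>\frac{X+1}{B+1+s}\ge\frac XB ,
\]
and $h_{adj}$ strictly decreases. The threshold is less than $\frac12$ because $s<1$.

For a counterexample, take a path on three nodes labeled $1,1,2$ in this order, together with two isolated nodes labeled $3$ and $4$. Joining the isolated nodes changes $(N,X,Y)$ from $(4,1,3)$ to $(6,2,12)$. This heterophilous edge raises $h_{adj}$ from $-\frac13$ to $0$, which completes~(c). \qed

\subsection{Optimality of the threshold}

Identity~\eqref{eq:step} also explains the value $\frac{s}{1+s}$. Let $G$ be any graph that has a homophilous edge and satisfies $h_{adj}<\frac s{1+s}$, so that $X>0$ and $B/X<1+s$. Take $t$ disjoint copies of $G$ and two isolated nodes with two new labels. This changes neither $s$ nor $B/X$. Now join the two isolated nodes. By~\eqref{eq:step}, the increment $B'-B$ tends to $1+s$ as $t\to\infty$, so it exceeds $B/X$ for large $t$. Then $(X+1)/B'<X/B$, and the heterophilous edge increases $h_{adj}$. Thus every such $G$ yields a counterexample with the same values of $h_{adj}$ and $s$.

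\section{Analysis of label informativeness}\label{app:LI}

\begin{proof}[Proof of Theorem~\ref{thm:LI}]
From $\log x\le x-1$ and $\sum_{k,l}c_{kl}=N$, we get
\begin{equation}\label{eq:chi}
I\le\sum_{k,l}\frac{c_{kl}^2}{D_kD_l}-1 .
\end{equation}
The count $c_{kl}$ is a sum of at most $D_kD_l$ edge indicators, one for each ordered pair of distinct endpoints labeled $k$ and $l$. When we expand its square, at most $2D_kD_l$ terms involve the same unordered pair twice. All other terms involve two distinct pairs. By Appendix~\ref{app:model},
\[
\E c_{kl}^2\le\frac{2D_kD_l}{N-1}+\frac{(D_kD_l)^2}{(N-1)(N-3)} .
\]
Substituting this into~\eqref{eq:chi} and using $\sum_{k,l}D_kD_l=N^2$ and $C\ge2$, we obtain
\[
\E I\le\frac{2C^2}{N-1}+\frac{4N-3}{(N-1)(N-3)}\le\frac{2C^2+5}{N-3}\le\frac{4C^2}{N-3}.
\]
Since $I\ge0$ and $H$ is not random, Markov's inequality gives the claim.
\end{proof}

\section{Additional related work}\label{app:related}

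Adjusted homophily is Scott's agreement coefficient~\cite{scott} applied to the two labels of each edge. Writing such a coefficient as one minus a ratio of disagreements, as in~\eqref{eq:ratio}, is classical~\cite{krippendorff}. \citet{gosgens} study agreement and monotonicity properties of the corresponding classification measures. \citet{mironov} construct a different homophily measure that has all the properties of Section~\ref{sec:homophily}. They also use the triangle to illustrate the failure of minimal agreement. Our five-node counterexample to monotonicity is the smallest member of a family given in~\cite{platonov}.

In the configuration model, $X$ has the null distribution of the cross-match statistic, introduced by \citet{rosenbaum} for two classes and extended to several by \citet{petrie}. For two classes, \eqref{eq:second} is an equality and recovers Rosenbaum's variance formula. \citet[Proposition~2.2 and Section~2.2]{agarwal} derive the exact multiclass variance from three types of covariances, and prove asymptotic normality for a fixed number of classes with positive limiting proportions. So the moments of $X$ are not new, and our bound can also be deduced from their formula. What we add is the observation leading to~\eqref{eq:second}, which makes the exact formula unnecessary and gives a bound that is uniform over all class sizes.

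Inequality~\eqref{eq:chi} is the standard bound of relative entropy by the $\chi^2$ divergence~\cite{gibbs}. \citet{vinh} bound the expected mutual information of two random clusterings through second moments. Appendix~\ref{app:LI} applies that idea to random matchings.

\end{document}
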